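# Aggregation of Convex Regularizers and Decompression Without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for signal recovery rely on a regularizer matched to the structure of the signal, and the known ways of combining regularizers can lose the benefit of each. This paper shows that any countable family of convex regularizers can be merged into one. At every signal, the merged regularizer needs at most a constant multiple of the Gaussian measurements needed by the best member of the family, plus a logarithmic selection cost. Consequently, every finite union of subspaces has a norm that recovers its elements from a number of measurements proportional to the dimension plus the logarithm of the number of subspaces. Superpositions of sparse signals can therefore be decompressed by norm minimization with no incoherence, random rotation, or knowledge of the signal powers. We also obtain a norm that recovers simultaneously sparse and low-rank matrices at their degrees of freedom, up to a logarithm, and a convex penalty that attains the model-selection oracle inequality for every design. The proof rests on optimal transport and on an inequality for the Gaussian measure of a sum of convex sets. The results concern existence and sample complexity; the regularizers are not claimed to be efficiently computable.

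## I. Introduction

A compressed mixture is a vector of observations

$$b=Mx_S^\natural+\eta,\qquad x_S^\natural=\sum_{i=1}^k x_i^\natural, \tag{1}$$

where $M:\mathbb R^n\to\mathbb R^m$ is known, $\|\eta\|\le\alpha$, and each $x_i^\natural$ combines a few elements of an atomic set $\mathcal A_i$. Fan, Jeong, Joshi, and Friedlander [1] divide the recovery into two stages. Decompression estimates the superposition by solving

$$\operatorname*{minimize}_x\ \gamma(x)\quad\text{subject to}\quad\|Mx-b\|\le\alpha, \tag{P}$$

and deconvolution then separates the components. Their regularizer $\gamma$ is a polar convolution, namely the gauge of a weighted sum $\sum_i\lambda_i\mathcal A_i$. Their explicit guarantees for both stages assume incoherent components and weights that balance the unknown signal powers exactly.

Some dissimilarity is plainly needed to separate the components. It is less clear why it should be needed to recover their sum, but polar convolution does fail without it. Let $\mathcal A_1=\{\pm e_1,\dots,\pm e_n\}$ and $\mathcal A_2=e^{\epsilon J}\mathcal A_1$, where $J$ is skew-symmetric and $v=Je_1$ has $n-1$ nonzero entries. The vector $(e^{\epsilon J}e_1-e_1)/\epsilon$ is a sum of two 1-sparse signals. As $\epsilon\to0$ it tends to $v$, while the normalized polar convolution tends to the 1-norm, uniformly in the weights. The subgradients of the 1-norm at $v$ span a plane, which a Gaussian row space almost surely meets only at zero if $m\le n-2$. Thus (P) fails with probability tending to one, even with $n-2$ measurements.

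This raises a basic question about the atomic framework of Chandrasekaran et al. [2]. Does every low-complexity model have a convex regularizer that recovers it from few measurements, or does convexity itself cost measurements? We show that every finite union of subspaces has such a regularizer, as a consequence of a general rule for combining regularizers.

### A. Aggregation of regularizers

Let $g$ be a standard Gaussian vector. For a closed convex set $\mathcal S$ and a proper convex function $f$, define

$$\Delta(\mathcal S)=\mathbb E\operatorname{dist}^2(g,\mathcal S),\qquad \Delta_f(x)=\Delta(\partial f(x)),$$

with $\Delta(\emptyset)=\infty$. This is the standard measure of how well $f$ promotes $x$ [2]–[5]. If $\mathcal D(f,x)$ is the descent cone and $\delta$ is the statistical dimension, then

$$\delta(\mathcal D(f,x))\le\Delta\big(\overline{\operatorname{cone}}\,\partial f(x)\big)\le\Delta_f(x). \tag{2}$$

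The first relation is an equality when $f$ is a norm and $x\ne0$ [3, Section 4]. Hence about $\Delta_f(x)$ Gaussian measurements suffice to recover $x$.

Our main result states that for any proper convex functions $f_1,f_2,\dots$ and positive weights with $\sum_jp_j\le1$, there is a single convex function $f$ with

$$\Delta_f(x)\le\inf_j\big\{18\,\Delta_{f_j}(x)+4\log(1/p_j)\big\}\qquad\text{for all }x\in\mathbb R^n. \tag{3}$$

No relation among the functions $f_j$ is assumed. In particular, each may be the indicator function of a subspace, so that it encodes knowledge of a support. The function $f$ then competes with a decoder that is told the correct support.

### B. Related work

Chandrasekaran et al. [2] showed that a vertex of a vertex-transitive polytope with $N$ vertices can be recovered from $O(\log N)$ measurements, because symmetry gives all the normal cones the same measure. That argument is the closest precedent for ours. We use optimal transport in place of symmetry, and we treat continuous models, whose normal cones typically have measure zero.

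Blumensath and Davies [6] showed that $O(s+\log N)$ random measurements stably embed a union of $N$ subspaces of dimension $s$. The associated decoder is nonconvex. Convex guarantees for coherent dictionaries assume analysis sparsity [7] or involve geometric quantities that depend on the dictionary [8]. The general recovery condition of Traonmilin and Gribonval [9] likewise contains a constant that depends on the model and the regularizer. Traonmilin et al. [10] study which regularizer is optimal for a given model. Kelner et al. [11] proved that linear preconditioning cannot always repair 1-norm minimization. Chandrasekaran, Meka, and Stavropoulos [12] gave an efficient method for arbitrary designs, which provides approximate recovery on random supports from polynomially many samples in the sparsity.

For demixing, McCoy and Tropp [13] found the threshold under random rotations. For signals with several simultaneous structures, Oymak et al. [14] proved that combinations of the usual norms do essentially no better than the best single one. Richard et al. [15] constructed a norm with improved guarantees at sparse rank-one matrices whose nonzero entries have comparable magnitudes. Table I summarizes the closest results.

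**Table I.** Recovery guarantees from random measurements.

| Reference | Signal model | Convex decoder | Arbitrary geometry | Optimal order |
|---|---|---|---|---|
| Chandrasekaran et al. [2] | vertices of a transitive polytope | ✓ | ✗ | ✓ |
| Blumensath and Davies [6] | union of subspaces | ✗ | ✓ | ✓ |
| McCoy and Tropp [13] | randomly rotated components | ✓ | ✗ | ✓ |
| Fan et al. [1] | incoherent components | ✓ | ✗ | for bounded $k$ |
| This paper | union of convexly recoverable models | ✓ | ✓ | ✓ |

### C. Roadmap and contributions

Section II shows that an optimal-transport potential competes with every family of regularizers on average over a prior. Section III removes the prior. Section IV treats the mixture (1), and Section V gives two other applications. The proofs are collected in Appendix A.

The contributions are the following.

- A lower bound on the Gaussian measure of a sum of convex sets that remains informative when one set has measure zero (Proposition 1).
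- The aggregation inequality (3) and its version for norms (Theorems 1 and 2).
- Convex decompression for arbitrary finite atomic sets, with a sample complexity that is additive over the components (Theorem 3), and extensions to continuous atomic sets (Corollaries 3 and 4).
- Norms for simultaneously structured matrices and for model selection (Corollaries 5 and 6).

### D. Notation and assumption

We write $\|\cdot\|$ for the Euclidean norm, $\nu$ for the standard Gaussian measure, and $DT$ for the derivative of a map $T$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants whose values may change. The indicator function of a set equals zero on the set and $+\infty$ elsewhere.

**Assumption 1 (Measurement model).** In every statement about (P), the matrix $M$ has independent standard Gaussian entries, the signal is fixed independently of $M$, and $\|\eta\|\le\alpha$.

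## II. Transport potentials as regularizers

Let $\mu$ be a probability distribution with positive masses $\mu_x$ on a finite set $\mathcal X\subset\mathbb R^n$. Any heights $(h_x)_{x\in\mathcal X}$ define cells

$$\mathcal C_x=\{y\mid\langle y,x'-x\rangle\le h_{x'}-h_x\ \text{ for all }x'\in\mathcal X\}. \tag{4}$$

A nonempty cell $\mathcal C_x$ is the subdifferential at $x$ of the lower convex envelope of the heights. It is classical that the heights can be chosen so that $\nu(\mathcal C_x)=\mu_x$ for every $x$ [16]. The envelope is then a potential for the optimal transport between $\mu$ and $\nu$, and we call the sets (4) the *transport cells* of $\mu$.

Talagrand's transport inequality [17] gives $\Delta(\mathcal C_x)\le2\log(1/\mu_x)$. This bound diverges as $\mathcal X$ approaches a continuous model. We therefore measure a cell by how much it grows when another set is added to it.

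**Proposition 1 (Gaussian measure of a sum).** *Let $\mathcal C$ and $\mathcal S$ be nonempty closed convex sets with $\nu(\mathcal C)>0$. Then*

$$\nu\Big(\tfrac12\mathcal C+\tfrac1{\sqrt2}\mathcal S\Big)\ge\nu(\mathcal C)\exp\Big(\tfrac14\big[\Delta(\mathcal C)-18\,\Delta(\mathcal S)\big]\Big).$$

The Prékopa–Leindler inequality bounds the measure of a sum by the measures of both summands. Here $\mathcal S$ enters only through $\Delta(\mathcal S)$. For a subspace, this quantity is its codimension.

Now fix a finite or countable family of proper convex functions $f_j$ and positive weights with $\sum_jp_j\le1$. Define

$$\Gamma(x)=\inf_j\big\{18\,\Delta_{f_j}(x)+4\log(1/p_j)\big\}. \tag{5}$$

For each $j$, monotonicity of subdifferentials prevents the sets $\frac12\mathcal C_x+\frac1{\sqrt2}\partial f_j(x)$ from overlapping in positive measure. Their measures sum to at most one, so the cells cannot all grow. Proposition 1 turns this observation into the following bound.

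**Proposition 2 (Average performance of transport cells).** *If $\Gamma$ is finite on $\mathcal X$, the transport cells of $\mu$ satisfy*

$$\sum_x\mu_x\exp\Big(\tfrac14\big[\Delta(\mathcal C_x)-\Gamma(x)\big]\Big)\le1.$$

*In particular, $\sum_x\mu_x\Delta(\mathcal C_x)\le\sum_x\mu_x\Gamma(x)$.*

The transport cells do not depend on the family $(f_j)$. Thus, for every finite prior, the transport potential is within a factor of 18 of the best convex regularizer on average.

## III. Aggregating the regularizers

The quantity $\Delta_f(x)$ is convex in $f$, because an average of subgradients is a subgradient of the average. A minimax argument therefore converts Proposition 2 into a pointwise guarantee on a finite set. The bound does not depend on the size of that set, and compactness extends it to the whole space.

**Theorem 1 (Aggregation).** *There is a closed proper convex function $f$ such that $\Delta_f(x)\le\Gamma(x)$ for every $x\in\mathbb R^n$.*

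The logarithmic term cannot be removed. Let $f_j$ be the indicator of $\{e_j\}$ for $j\le N$, so that $\Delta_{f_j}(e_j)=0$. Given a convex $f$ that is finite at these points, choose $j$ to maximize $f(e_j)$. Every $y\in\partial f(e_j)$ has $y_i\le y_j$ for $i\le N$. Hence

$$\Delta_f(e_j)\ge\tfrac12\big(\mathbb E\max_{i\le N}g_i\big)^2=(1-o(1))\log N.$$

Most signal models are invariant under scaling. For such models the regularizer can be taken to be a norm.

**Theorem 2 (Aggregation into a norm).** *Let $\bar\Gamma(x)=\sup_{t\ne0}\Gamma(tx)$. There is a norm $\gamma$ such that, for all $x$,*

$$\|x\|\le\gamma(x)\le10\sqrt n\,\|x\|\qquad\text{and}\qquad\Delta_\gamma(x)\le C\big(\bar\Gamma(x)+1\big).$$

If every $f_j$ is even and positively homogeneous, then $\bar\Gamma=\Gamma$. For families of norms, the conclusion can be stated entirely in terms of descent cones.

**Corollary 1 (Descent cones).** *Let $\gamma_1,\dots,\gamma_N$ be norms with $\|\cdot\|\le\gamma_j\le\kappa\|\cdot\|$. There is a norm $\gamma$ such that, for every $x\neq0$,*

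$$\delta(\mathcal D(\gamma,x))\le C\Big(\min_j\delta(\mathcal D(\gamma_j,x))+\log(2Nn\kappa)\Big).$$

The indicator of a subspace $E$ has subdifferential $E^\perp$ at each point of $E$, and $\Delta(E^\perp)=\dim E$. Theorem 2 thus gives the next result directly.

**Corollary 2 (Unions of subspaces).** *For any subspaces $E_j$ and positive weights with $\sum_jp_j\le1$, there is a norm $\gamma$ such that*

$$\Delta_\gamma(x)\le C\big(\dim E_j+\log(e/p_j)\big)\qquad\text{for all }j\text{ and all }x\in E_j.$$

## IV. Decompressing without incoherence

The following form of a standard estimate [2] converts these bounds into recovery guarantees. It allows the signal to lie near the model without belonging to it.

**Proposition 3 (Stable recovery).** *Let $\gamma$ be convex and $L$-Lipschitz. Fix $x_0\in\mathbb R^n$ and $t>0$, and suppose that*

$$\rho:=\sqrt{m-1}-\sqrt{\Delta_\gamma(x_0)}-1-t>0.$$

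*With probability at least $1-e^{-t^2/2}$, every solution $x^*$ of (P) satisfies*

$$\|x^*-x_S^\natural\|\le\max\big\{2\alpha/\rho,\ 2L\|x_S^\natural-x_0\|\big\}.$$

### A. Finite atomic sets

**Theorem 3 (Decompression).** *Let $\mathcal A_1,\dots,\mathcal A_k\subset\mathbb R^n$ be arbitrary finite sets of sizes $N_1,\dots,N_k$. There is a norm $\gamma$, depending only on these sets, with the following property. Suppose that $x_i^\natural$ is a linear combination of $s_i$ elements of $\mathcal A_i$, where $1\le s_i\le N_i$, and put*

$$d=C\sum_{i=1}^k s_i\log(eN_i/s_i).$$

*Then $\delta(\mathcal D(\gamma,x_S^\natural))\le d$. If $t>0$ and $\sqrt{m-1}>\sqrt d+t$, then with probability at least $1-e^{-t^2/2}$ every solution of (P) satisfies*

$$\|x^*-x_S^\natural\|\le\frac{2\alpha}{\sqrt{m-1}-\sqrt d-t}. \tag{6}$$

Recovery is exact when $\alpha=0$. For the example in Section I, $O(\log n)$ measurements suffice, however small $\epsilon$ is.

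### B. Continuous atomic sets

For infinite atomic sets, the next result covers every signal, up to an error that decays exponentially with the oversampling factor.

**Corollary 3 (Atomic sets of finite metric dimension).** *Suppose that each $\mathcal A_i$ lies in the unit ball and has an $\epsilon$-net of size at most $(3/\epsilon)^{d_i}$ for every $\epsilon\in(0,1]$. Fix $s_i\ge1$ and let $d=\sum_is_i(d_i+1)$. There is a norm with the following property. Suppose that each $x_i^\natural$ combines $s_i$ atoms, and let $\Lambda$ be the sum of the absolute values of all the coefficients. For every $m\ge Cd$, with probability at least $1-e^{-m/32}$, every solution of (P) satisfies*

$$\|x^*-x_S^\natural\|\le\max\big\{4\alpha/\sqrt m,\ C\sqrt n\,\Lambda\,e^{-cm/d}\big\}.$$

For unit-norm rank-one $p\times p$ matrices one can take $d_i=4p$. The corollary thus covers sums of sparse and low-rank matrices that are arbitrarily coherent.

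At smooth points of the model, recovery is exact. Let $\Sigma=-\Sigma$ be a cone, not necessarily convex. For $\kappa\ge1$, call a unit vector $x\in\Sigma$ *$(d,\kappa)$-regular* if some subspace $T_x$ of dimension at most $d$ satisfies

$$\operatorname{dist}(z,T_x)\le\kappa\|z-x\|^2\qquad\text{for all unit vectors }z\in\Sigma. \tag{7}$$

This holds for some $\kappa$ whenever $\Sigma$ is a $C^2$ manifold of dimension at most $d$ near $x$.

**Corollary 4 (Curved models).** *Let $A,d\ge1$. Suppose that the unit vectors of $\Sigma$ have an $\epsilon$-net of size at most $(A/\epsilon)^d$ for every $\epsilon\in(0,1]$. There is a norm $\gamma$ such that, for every $\kappa\ge1$ and every $(d,\kappa)$-regular $x$,*

$$\Delta_\gamma(x)\le Cd\log(2An\kappa).$$

### C. Comparison of error bounds

Let $\delta_i$ be the statistical dimension of the descent cone of the $i$th component. For $\beta$-incoherent components and exactly balanced weights, Fan et al. [1, Proposition 1 and Corollary 1] obtain (6) with

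$$d=\beta^{-(k-1)}\Big(\sum_{i=1}^k\sqrt{\delta_i}\Big)^2.$$

For $k$ signals that are $s$-sparse in orthonormal bases, this is of order $\beta^{-(k-1)}k^2s\log(en/s)$, and there is no guarantee when $\beta=0$. Theorem 3 gives order $ks\log(en/s)$ in every case, with one norm for all sparsity levels and signal powers. Polar convolution retains a computational advantage, since it can be minimized using only oracles for the individual atomic sets.

## V. Further applications

### A. Simultaneously sparse and low-rank matrices

Consider $p\times p$ matrices of rank $r$ supported on an unknown $s\times s$ submatrix. Combinations of the entrywise 1-norm and the nuclear norm can require on the order of $\min\{s^2,rp\}$ measurements [14]. This limitation does not extend to all norms.

**Corollary 5 (Simultaneous structure).** *There is a norm $\gamma$ on $\mathbb R^{p\times p}$ such that, for all $1\le r\le s\le p$ and every such matrix $X$,*

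$$\Delta_\gamma(X)\le C\big(rs+s\log(ep/s)\big).$$

### B. Model selection by a convex penalty

**Corollary 6 (Oracle inequality).** *Let $\gamma$ be the norm of Corollary 2. For $\theta\in\mathbb R^n$ and $\sigma>0$, let $b=\theta+\sigma g$, and let $\hat\theta$ minimize $\frac12\|b-x\|^2+\sigma\gamma(x)$. Then*

$$\mathbb E\|\hat\theta-\theta\|^2\le\inf_j\Big\{\operatorname{dist}^2(\theta,E_j)+C\sigma^2\big(\dim E_j+\log(e/p_j)\big)\Big\}.$$

Bounds of this form are classical for nonconvex model selection and exponential weighting [18], [19]. Take the subspaces to be the spans of subsets of the $N$ columns of a design matrix. Norm-penalized least squares then attains the fast rate $\sigma^2s\log(eN/s)$ for $s$-sparse regression, with no restricted-eigenvalue condition. Coordinate-separable penalties face a slow-rate obstruction on some designs [20].

## VI. Looking ahead

The results show that, for these models, convexity does not raise the order of the sample complexity. They leave open its computational cost. The potential of Section II is evaluated by a linear program with one variable for each point of the prior, and Theorem 1 uses a limit over priors. It would be useful to identify families whose aggregate has a tractable description.

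Two quantitative questions also remain. We have not optimized the constants in (3). Moreover, our recovery guarantees hold for each fixed signal with high probability, and we do not know whether the norm can always be chosen so that one draw of $M$ recovers the whole model.

## Appendix A. Proofs

We use the following published facts.

**(F1) Transport to a convex set.** Let $\mathcal C$ be closed and convex with $\nu(\mathcal C)>0$. There is a gradient $U$ of a convex function such that $U(g)$ has the law of $g$ conditioned on $\mathcal C$ [21]. The map $U$ is 1-Lipschitz [22]. The Monge–Ampère equation

$$\nu(\mathcal C)\,e^{-\|y\|^2/2}=e^{-\|U(y)\|^2/2}\det DU(y)$$

holds almost everywhere [23].

**(F2) Concentration.** If $\phi$ is 1-Lipschitz, then $\operatorname{Var}\phi(g)\le1$, and each tail of $\phi(g)-\mathbb E\phi(g)$ beyond $t$ has probability at most $e^{-t^2/2}$ [24].

**(F3) Gordon's inequality.** Let $\mathcal U$ be a set of unit vectors and $w(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle$. With probability at least $1-e^{-t^2/2}$, we have $\inf_{u\in\mathcal U}\|Mu\|\ge\sqrt{m-1}-w(\mathcal U)-t$ [25].

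### A. Lemmas

Put $\psi(\lambda)=\lambda-1-\log\lambda$. For a Lipschitz gradient $T$ of a convex function, with $DT\succ0$ almost everywhere, define

$$\mathcal E(T)=\tfrac12\mathbb E\|T(g)-g\|^2+\mathbb E\operatorname{tr}\psi(DT(g)).$$

The first lemma is the change-of-variables computation that underlies Gaussian transport inequalities [17], [26].

**Lemma 1.** *If $T$ takes its values in a Borel set $\mathcal B$, then $\nu(\mathcal B)\ge e^{-\mathcal E(T)}$. The map in (F1) satisfies $\nu(\mathcal C)=e^{-\mathcal E(U)}$.*

*Proof.* Gaussian integration by parts gives $\mathbb E\langle g,T(g)-g\rangle=\mathbb E\operatorname{tr}(DT(g)-I)$. Therefore

$$-\mathcal E(T)=\mathbb E\Big[\tfrac12\|g\|^2-\tfrac12\|T(g)\|^2+\log\det DT(g)\Big]. \tag{8}$$

For $T=U$, the integrand equals $\log\nu(\mathcal C)$ by (F1).

The fibers of the gradient of a convex function are convex. A fiber that contains a point where $DT$ is nonsingular is therefore a singleton. The area formula now gives

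$$\nu(\mathcal B)\ge\mathbb E\Big[e^{\|g\|^2/2-\|T(g)\|^2/2}\det DT(g)\Big].$$

Jensen's inequality and (8) complete the proof. ∎

The next lemma controls the Jacobian term when one of two maps is singular.

**Lemma 2.** *If $B$ and $P$ are symmetric, $0\prec B\preceq I$, and $0\preceq P\preceq I$, then*

$$\operatorname{tr}\psi\big(\tfrac12(B+P)\big)\le\operatorname{tr}\psi(B)+4\|I-P\|_F^2.$$

*Proof.* Write $\psi=\psi_1+\psi_2$, where $\psi_2(\lambda)=\psi(4\lambda)$ for $\lambda\le1/4$ and $\psi_2(\lambda)=0$ otherwise. On $[0,1/4]$, the function $\psi_1$ is $\log4-3\lambda$, the tangent to $\psi$ at $1/4$. Thus $\psi_1$ is convex and nonnegative on $[0,1]$. Also $\psi_1(1)=0$ and

$$-\psi_1'(\lambda)=\min\{3,(1-\lambda)/\lambda\}\le4(1-\lambda),$$

so $\psi_1(\lambda)\le2(1-\lambda)^2$. Convexity of $\operatorname{tr}\psi_1$ yields

$$\operatorname{tr}\psi_1\big(\tfrac12(B+P)\big)\le\operatorname{tr}\psi_1(B)+\|I-P\|_F^2. \tag{9}$$

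The function $\psi_2$ is nonnegative and nonincreasing. Since $-\lambda\psi_2'(\lambda)\le1$, it satisfies $\psi_2(\lambda/2)\le\psi_2(\lambda)+\log2$. With eigenvalues in increasing order,

$$\lambda_i\big(\tfrac12(B+P)\big)\ge\tfrac12\max\{\lambda_i(B),\lambda_i(P)\}.$$

An index with $\lambda_i(P)\ge1/2$ therefore contributes nothing to $\operatorname{tr}\psi_2(\frac12(B+P))$. There are at most $4\|I-P\|_F^2$ other indices, and each contributes at most $\psi_2(\lambda_i(B))+\log2$. Add this estimate to (9) and use $1+4\log2<4$. ∎

### B. Proof for Proposition 1

The proof averages two gradient maps, as in McCann's displacement interpolation [23].

**First step: a map into $\sqrt2\,\mathcal S$.** Let $g'$ be a standard Gaussian vector, and define

$$V(y)=\sqrt2\,\mathbb E\operatorname{proj}_{\mathcal S}\big((y+g')/\sqrt2\big).$$

The projection is a 1-Lipschitz gradient of a convex function, and hence so is $V$. Thus $0\preceq DV\preceq I$. By convexity, $V$ takes values in $\sqrt2\,\mathcal S$.

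Expand the residual $y-\operatorname{proj}_{\mathcal S}(y)=\sum_{\ell\ge0}r_\ell(y)$ into Hermite components of degree $\ell$. Then $\sum_\ell\mathbb E\|r_\ell(g)\|^2=\Delta(\mathcal S)$. Mehler's formula gives

$$y-V(y)=\sum_{\ell\ge0}2^{(1-\ell)/2}r_\ell(y).$$

The derivatives of the components are orthogonal in $L^2(\nu)$, and $\mathbb E\|Dr_\ell(g)\|_F^2=\ell\,\mathbb E\|r_\ell(g)\|^2$. Since $2^{1-\ell}\le2$ and $\ell2^{1-\ell}\le1$ for all integers $\ell\ge0$,

$$\mathbb E\|V(g)-g\|^2\le2\Delta(\mathcal S),\qquad\mathbb E\|I-DV(g)\|_F^2\le\Delta(\mathcal S). \tag{10}$$

**Second step: averaging.** Let $U$ be the map in (F1), so that $0\prec DU\preceq I$ almost everywhere. Put $W=\mathbb E\|U(g)-g\|^2$. Because $U$ takes values in $\mathcal C$, we have $W\ge\Delta(\mathcal C)$.

The map $T=(U+V)/2$ takes values in $\frac12\mathcal C+\frac1{\sqrt2}\mathcal S$, which is a countable union of compact sets. Convexity of the squared norm and (10) give

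$$\tfrac12\mathbb E\|T(g)-g\|^2\le\tfrac14W+\tfrac12\Delta(\mathcal S).$$

Lemma 2 and (10) give

$$\mathbb E\operatorname{tr}\psi(DT(g))\le\mathbb E\operatorname{tr}\psi(DU(g))+4\Delta(\mathcal S).$$

Adding these inequalities,

$$\mathcal E(T)\le\mathcal E(U)-\tfrac14W+\tfrac92\Delta(\mathcal S)\le\mathcal E(U)-\tfrac14\big[\Delta(\mathcal C)-18\Delta(\mathcal S)\big].$$

The result follows from the two parts of Lemma 1. ∎

### C. Proof for Proposition 2

We first recall why the heights exist. Consider

$$H(h)=\mathbb E\max_{x\in\mathcal X}\big(\langle g,x\rangle-h_x\big)+\sum_x\mu_xh_x.$$

Adding a constant to every height leaves $H$ unchanged. When $\min_xh_x=0$, we have $H(h)\ge\sum_x\mu_xh_x$, so $H$ attains its minimum. Ties in the maximum have probability zero, and hence $\partial H/\partial h_x=\mu_x-\nu(\mathcal C_x)$. This derivative vanishes at a minimizer.

Fix $j$, and let $\mathcal B_x=\frac12\mathcal C_x+\frac1{\sqrt2}\partial f_j(x)$, which is empty if the subdifferential is empty. By (4) and the monotonicity of $\partial f_j$,

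$$\langle a-a',x-x'\rangle\ge0\qquad\text{for all }a\in\mathcal B_x,\ a'\in\mathcal B_{x'}.$$

For $x\ne x'$, the intersection $\mathcal B_x\cap\mathcal B_{x'}$ thus lies in a hyperplane. It follows that $\sum_x\nu(\mathcal B_x)\le1$, and Proposition 1 gives

$$\sum_x\mu_x\exp\Big(\tfrac14\big[\Delta(\mathcal C_x)-18\Delta_{f_j}(x)\big]\Big)\le1.$$

Multiply by $p_j$ and sum over $j$. The first claim follows because

$$\sum_jp_j\exp\big(-\tfrac{18}4\Delta_{f_j}(x)\big)\ge e^{-\Gamma(x)/4}.$$

The second claim follows from Jensen's inequality. ∎

### D. Proof for Theorem 1

Let $\Omega=\{x\mid\Gamma(x)<\infty\}$, which we may assume is nonempty. For $\mathcal X\subseteq\Omega$, call a collection $(h_x,Y_x)_{x\in\mathcal X}$ *admissible* if $h_x\in\mathbb R$, $Y_x\in L^2(\nu;\mathbb R^n)$, and for each pair $x,x'\in\mathcal X$,

$$\langle Y_x,x'-x\rangle\le h_{x'}-h_x\quad\text{almost surely}. \tag{11}$$

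Admissible collections form a convex set. On this set, the functions $\Phi_x=\mathbb E\|Y_x-g\|^2-\Gamma(x)$ are convex.

**Step 1: finite sets.** Let $\mathcal X$ be finite. We claim that for every $\epsilon>0$, some admissible collection has $\max_x\Phi_x\le\epsilon$.

Otherwise, the origin lies outside the closure of the convex set of vectors in $\mathbb R^{\mathcal X}$ that dominate $(\Phi_x)$ for some admissible collection. Separation gives a probability vector $\mu$ and a number $a>0$ such that $\sum_x\mu_x\Phi_x\ge a$ for every admissible collection. Since $\Phi_x\ge-\Gamma(x)$, we may mix $\mu$ with a small multiple of the uniform distribution, at the cost of halving $a$. So we may assume that every $\mu_x$ is positive.

Take the transport heights of $\mu$ and set $Y_x=\operatorname{proj}_{\mathcal C_x}(g)$. This collection is admissible, and Proposition 2 gives $\sum_x\mu_x\Phi_x\le0$. This is a contradiction.

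**Step 2: compactness.** Fix $x_0\in\Omega$. Consider finite sets $\mathcal X\ni x_0$ and numbers $\epsilon\in(0,1]$, and normalize the collection from Step 1 by $h_{x_0}=0$. It satisfies $\|\mathbb EY_x\|^2\le\Gamma(x)+1$. Taking expectations in (11) for the pairs $(x,x_0)$ and $(x_0,x)$ gives

$$|h_x|\le R_x:=\sqrt{\Gamma(x)+\Gamma(x_0)+1}\;\|x-x_0\|.$$

Give each $L^2$ ball its weak topology. By Tychonoff's theorem, the space

$$\prod_{x\in\Omega}\Big([-R_x,R_x]\times\big\{Y\mid\mathbb E\|Y-g\|^2\le\Gamma(x)+1\big\}\Big)$$

is compact. The conditions (11) and $\Phi_x\le\epsilon$, imposed on $\mathcal X$, are convex and norm closed, and hence weakly closed. By Step 1, the resulting sets have the finite intersection property. Thus there is an admissible collection on all of $\Omega$ with $\Phi_x\le0$ for every $x$.

**Step 3: the regularizer.** Let $\mathcal K_x$ be the support of the law of $Y_x$. A closed half-space that contains $Y_x$ almost surely contains $\mathcal K_x$. So (11) holds with $Y_x$ replaced by any point of $\mathcal K_x$. Define

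$$f(z)=\sup\{h_x+\langle y,z-x\rangle\mid x\in\Omega,\ y\in\mathcal K_x\}.$$

This function is closed and convex. For $x\in\Omega$, it satisfies $f(x)=h_x$ and $\mathcal K_x\subseteq\partial f(x)$. Hence $\Delta_f(x)\le\mathbb E\|Y_x-g\|^2\le\Gamma(x)$. ∎

### E. Proof for Theorem 2

Any norm with $\gamma\le10\sqrt n\|\cdot\|$ has subgradients of length at most $10\sqrt n$, so that $\Delta_\gamma\le101n$. It therefore suffices to treat points with $\bar\Gamma(x)\le n$. If there are none, take the Euclidean norm. Otherwise, let $f$ be given by Theorem 1.

**Step 1: bounding the subgradients.** Define

$$F(z)=\sup\{f(x)+\langle y,z-x\rangle\mid x\in\mathbb R^n,\ y\in\partial f(x),\ \|y\|\le9\sqrt n\}.$$

Suppose that $\Gamma(x)\le n$, and let $Y=\operatorname{proj}_{\partial f(x)}(g)$. The mean $\bar y=\mathbb EY$ lies in $\partial f(x)$ and has length at most $\sqrt n$. In particular, the supremum is over a nonempty set. Since $F\le f$, the function $F$ is finite and $9\sqrt n$-Lipschitz. Every subgradient of $f$ of length at most $9\sqrt n$ is a subgradient of $F$ at the same point.

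Replace $Y$ by $\bar y$ whenever $\|Y\|>9\sqrt n$. If $\|g\|\le4\sqrt n$, this does not increase the distance to $g$. By the Cauchy–Schwarz inequality and (F2), the remaining event adds at most

$$\mathbb E\big[(\|g\|+\sqrt n)^2\,\mathbf 1_{\{\|g\|>4\sqrt n\}}\big]\le\sqrt{32}\,n\,e^{-9n/4}<1.$$

Thus $\Delta_F(x)\le\Gamma(x)+1$.

**Step 2: homogeneity.** The recession function $F_\infty(x)=\lim_{t\to\infty}F(tx)/t$ is sublinear and $9\sqrt n$-Lipschitz. If $y_t\in\partial F(tx)$, then

$$F(tz)/t\ge F(tx)/t+\langle y_t,z-x\rangle\quad\text{for all }z.$$

The vectors $y_t$ are bounded, and each of their limit points lies in $\partial F_\infty(x)$. Fatou's lemma along integer values of $t$ gives $\Delta_{F_\infty}(\pm x)\le\bar\Gamma(x)+1$ whenever $\bar\Gamma(x)\le n$.

**Step 3: symmetry.** Set

$$\gamma(x)=\tfrac12F_\infty(x)+\tfrac12F_\infty(-x)+\|x\|.$$

The first two terms form a seminorm, so $\gamma$ is a norm with the stated bounds. Its subdifferential at $x$ contains $\frac12\partial F_\infty(x)-\frac12\partial F_\infty(-x)+u$ for a fixed $u$ with $\|u\|\le1$. The symmetry of $g$ and the triangle inequality in $L^2$ give

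$$\sqrt{\Delta_\gamma(x)}\le\sqrt{\bar\Gamma(x)+1}+1.\qquad∎$$

### F. Proof for Corollary 1

Apply Theorem 2, with equal weights, to the functions $(\ell/\kappa)\gamma_j$ for integers $0\le\ell\le2\kappa\sqrt n$. There are at most $K=3\kappa\sqrt n$ values of $\ell$.

Fix $j$ and $x\ne0$. Put $\mathcal S=\partial\gamma_j(x)$ and $\delta=\delta(\mathcal D(\gamma_j,x))$. Every $y\in\mathcal S$ has $1\le\|y\|\le\kappa$, so the projection of $g$ onto $\operatorname{cone}\mathcal S$ has the form $\tau y$ with $y\in\mathcal S$ and $0\le\tau\le\|g\|$. By the equality in (2) and Markov's inequality, with probability at least $1/2$ both $\|g-\tau y\|\le2\sqrt\delta$ and $\|g\|\le2\sqrt n$.

Rounding $\tau$ down to a multiple of $1/\kappa$ moves $\tau y$ by at most one. Hence some $\ell$ satisfies

$$\mathbb P\big\{\operatorname{dist}(g,(\ell/\kappa)\mathcal S)\le2\sqrt\delta+1\big\}\ge1/(2K).$$

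By (F2), this distance has mean at most $2\sqrt\delta+1+\sqrt{2\log(2K)}$ and variance at most one. Therefore $\Delta((\ell/\kappa)\mathcal S)\le C(\delta+\log(2K))$. Theorem 2 and (2) complete the proof. ∎

### G. Proofs for Proposition 3 and Theorem 3

Let $h=x^*-x_S^\natural$ and $\xi=\|x_S^\natural-x_0\|$. Feasibility gives $\|Mh\|\le2\alpha$. For $y\in\partial\gamma(x_0)$, optimality gives

$$\langle y,h\rangle\le\gamma(x_S^\natural)-\gamma(x_0)+\langle y,x_0-x_S^\natural\rangle\le2L\xi.$$

If $\|h\|>2L\xi$, then $h/\|h\|$ belongs to

$$\mathcal U=\{u\mid\|u\|=1,\ \langle y,u\rangle\le1\text{ for all }y\in\partial\gamma(x_0)\}.$$

Every $u\in\mathcal U$ has $\langle g,u\rangle\le\operatorname{dist}(g,\partial\gamma(x_0))+1$, so $w(\mathcal U)\le\sqrt{\Delta_\gamma(x_0)}+1$. By (F3), $\rho\|h\|\le\|Mh\|$ with the stated probability. This proves Proposition 3.

For Theorem 3, take the span of each choice of $s_i\ge1$ atoms from each $\mathcal A_i$, and give it the weight

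$$\prod_{i=1}^k2^{-s_i}\binom{N_i}{s_i}^{-1}.$$

These weights sum to at most one, and the span has dimension at most $\sum_is_i$. Corollary 2 gives $\sqrt{\Delta_\gamma(x_S^\natural)}+1\le\sqrt d$ for a suitable $C$. Now apply (2), and Proposition 3 with $x_0=x_S^\natural$. ∎

### H. Proofs for Corollaries 3 and 4

*Corollary 3.* The case $\Lambda=0$ is immediate. Let $\epsilon=2^{-\ell}$ with $\ell\ge1$. Replace each atom by a point of its net. Replace the coefficient vector, divided by $\Lambda$, by a point of an $\epsilon$-net of the unit 1-norm ball in the 1-norm metric. That net can be chosen with at most $(3/\epsilon)^{\sum_is_i}$ points. Thus $x_S^\natural/\Lambda$ is within $2\epsilon$ of a fixed set of at most $(3\cdot2^\ell)^d$ points.

Give the span of each such point the weight $2^{-\ell}(3\cdot2^\ell)^{-d}$, and apply Theorem 2 to the indicators of these spans for all $\ell$. For every $\ell$ there is then a point $x_0$ with

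$$\|x_S^\natural-x_0\|\le2^{1-\ell}\Lambda,\qquad\Delta_\gamma(x_0)\le Cd\ell.$$

Take $\ell=\lfloor cm/d\rfloor$ and $t=\sqrt m/4$ in Proposition 3. For small enough $c$ and large enough $m/d$, we have $\ell\ge1$ and $\rho\ge\sqrt m/2$. The bound follows with $L=10\sqrt n$. ∎

*Corollary 4.* For $\ell\ge0$, put $R_\ell=2^{\ell+1}\sqrt n$ and choose a $(1/R_\ell)$-net of the unit vectors of $\Sigma$. For a net point $a$, let $\mathcal P$ be the set of $(d,2^\ell)$-regular points within $1/R_\ell$ of $a$, and discard $a$ if $\mathcal P$ is empty. For $x\in\mathcal P$, define

$$\mathcal S_x=R_\ell(x-a)+\{v\in T_x^\perp\mid\|v\|\le\sqrt n\}.$$

Let $f_{\ell,a}$ be the support function of $\bigcup_{x\in\mathcal P}\mathcal S_x$. For $x,z\in\mathcal P$ and $y\in\mathcal S_x$, inequality (7) gives

$$\langle y,z\rangle\le R_\ell\langle x-a,z\rangle+\tfrac12R_\ell\|z-x\|^2=R_\ell\big(1-\langle a,z\rangle\big).$$

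Equality holds when $x=z$, because $x\in T_x$. Therefore $\mathcal S_x\subseteq\partial f_{\ell,a}(tx)$ for all $t>0$. Moreover, $\|R_\ell(x-a)\|\le1$, and $\mathbb E(\|g\|-\sqrt n)_+^2\le1$ by (F2). Hence $\sqrt{\Delta(\mathcal S_x)}\le\sqrt{d+1}+1$.

Give $f_{\ell,a}$ the weight $2^{-\ell-1}(AR_\ell)^{-d}$. If $x$ is $(d,\kappa)$-regular, so is $-x$. Taking $\ell=\lceil\log_2\kappa\rceil$ gives $\bar\Gamma(x)\le Cd\log(2An\kappa)$, and Theorem 2 applies. ∎

### I. Proofs for Corollaries 5 and 6

*Corollary 5.* For each $s\times s$ block, let $f_j$ equal $2\sqrt s\,\|\cdot\|_*$ on matrices supported in the block and $+\infty$ elsewhere. Give it the weight $2^{-s}\binom ps^{-2}$.

Let $X$ have rank $r$ and lie in the block, with left and right singular vectors forming the columns of $U$ and $V$. Subgradients of $f_j$ at $X$ are arbitrary outside the block. Inside it, they are the matrices $2\sqrt s\,UV^\top+Z$ with $U^\top Z=0$, $ZV=0$, and $\|Z\|_{\rm op}\le2\sqrt s$. If $G$ is a standard Gaussian matrix of order $s-r$, then

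$$\Delta_{f_j}(X)\le r(2s-r)+4rs+s\,\mathbb E\big(\|G\|_{\rm op}-2\sqrt s\big)_+^2\le7rs.$$

The last step uses (F2) and the standard bound $\mathbb E\|G\|_{\rm op}\le2\sqrt s$. Theorem 2 completes the proof. ∎

*Corollary 6.* Fix $x$ and $y\in\partial\gamma(x)$. Since $b-\hat\theta\in\sigma\partial\gamma(\hat\theta)$, monotonicity gives $\langle b-\hat\theta-\sigma y,\hat\theta-x\rangle\ge0$. This rearranges to

$$\|\hat\theta-\theta\|^2-\|x-\theta\|^2\le2\sigma\langle g-y,\hat\theta-x\rangle-\|\hat\theta-x\|^2\le\sigma^2\|g-y\|^2.$$

Minimize over $y$, take expectations, and choose $x=\operatorname{proj}_{E_j}(\theta)$. ∎
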